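# How many terms does a general matrix equation need?

Claude

*Autonomous unpublished manuscript*

Abstract— **Every real linear equation in a matrix unknown can be written with $p$ terms $A_iXB_i$ and $q$ terms $C_jX^{\mathrm T}D_j$, for some $p$ and $q$. We ask how small $p+q$ can be made by rewriting the left-hand side. If the unknown and the right-hand side are $n\times n$, either kind alone may need $n^2$ terms. We prove that, with both kinds, $(2-\sqrt2)n^2+400$ terms always suffice, and almost every equation needs at least $(2-\sqrt2)n^2$. For arbitrary sizes, we determine the pairs $(p,q)$ that suffice for all equations, up to an error linear in the largest size. Two examples are given.**

## I. Introduction

Xie, Yang, Ding and Ding [1] studied the equation

$$\mathcal L(X):=\sum_{i=1}^{p}A_iXB_i+\sum_{j=1}^{q}C_jX^{\mathrm T}D_j=F. \tag{1}$$

Their gradient-based algorithm extends that of [2] and uses one subsystem for each of the $p$ *plain* and $q$ *transposed* terms. The number of subsystems depends on how $\mathcal L$ is written. On $n\times n$ matrices, for instance, the map $X\mapsto X^{\mathrm T}$ needs $n^2$ plain terms but only one transposed term. Do transposed terms shorten only special equations, or all of them?

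Equation (1) is usually studied with its terms given. For example, Kittisopaporn and Chansangiam treated its least-squares solutions [3], and De Terán et al. gave unique solvability criteria for $p=q=1$ [4]. For $q=0$, the least number of terms is the Sylvester index, or Kronecker rank, which is the rank of a rearranged matrix [5], [6].

With both kinds of terms, the least number is a restricted partition rank of a fourth-order tensor. Naslund asked for this rank on a particular product of identity tensors, and noted that counting over finite fields gives tensors of rank $\Omega(n^2)$ [7]. Karam proved power lower bounds for such products [8], and trade-offs at the level of exponents appear in [9]. We know of no earlier upper bound $cn^2$ with $c<1$ for all tensors. The general argument that bounds maximum rank by twice the generic rank [10] gives more than $n^2$ here.

This paper shows that the worst-case number $\ell$ of terms for real $n\times n$ equations satisfies

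$$(2-\sqrt2)n^2\le \ell\le(2-\sqrt2)n^2+400. \tag{2}$$

For $m\times n$ unknowns and right-hand sides with $m\ge n$, we find a threshold at $m/n=1+\sqrt2$. At a fixed ratio below it, transposed terms save a fixed fraction of the terms as the size grows. At or above it, they save nothing in the worst case.

The method is to write the *zero* operator in the form (1) so that the coefficients form a regular point. It borrows two ideas. The first is that a quadratic map with a regular zero is surjective; see, e.g., [11]. The second is the splitting of one tensor factor, from the proof by He, Li, Sun and Zhang [12] that Shearer's bound is tight in the quantum local lemma, as conjectured in [13]. Indeed, for square equations our regularity condition is the unsatisfiability of four projectors on a cycle, and the parameter count is Shearer's bound for that cycle. The new steps are to make the terms cancel at little cost and to remove the rounding losses.

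Section II treats arbitrary sizes, and Section III proves (2). Section IV contains the examples, and Section V the conclusions.

## II. The general matrix equation

In this section, $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^{r\times s}$ is a linear map. It has *type* $(p,q)$ if it can be written as in (1) with real coefficients, zero terms being allowed. The pair $(p,q)$ is *universal* if every $\mathcal L$ has this type. The *length* of $\mathcal L$ is the least $p+q$ over its types, and $\ell$ is the largest length.

We first fix some notation. A *block* is the space of matrices supported on given rows and columns, and its *height* is the number of those rows. A linear map has *full rank* if it is injective or surjective. "Generic" means outside a proper algebraic subset.

For a linear map $G:\mathbb R^{e\times g}\to\mathbb R^{u\times f}$, let $\mathrm{kr}[G]$ be the least number of maps $Z\mapsto PZQ^{\mathrm T}$ that sum to $G$. This is the rank of an $eu\times gf$ matrix, so

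$$\mathrm{kr}[G]\le\min\{eu,gf\}. \tag{3}$$

In particular, if $G$ reads only $j$ columns and takes values supported on $j'$ columns, then $\mathrm{kr}[G]\le jj'$. The same holds for rows.

Put $V_1=\mathbb R^r$, $V_2=\mathbb R^m$, $V_3=\mathbb R^n$, $V_4=\mathbb R^s$, and write $V_{12}=V_1\otimes V_2=\mathbb R^{r\times m}$, and so on. Tensor factors are always put back in the order $1,2,3,4$. We identify $\mathcal L$ with the tensor $T\in V_{1234}$ given by $\mathcal L(X)_{il}=\sum_{j,k}T_{ijkl}X_{jk}$. Then (1) reads

$$T=\sum_{i=1}^pA_i\otimes B_i+\sum_{j=1}^qC_j\otimes D_j, \tag{4}$$

with $A_i\in V_{12}$, $B_i\in V_{34}$, $C_j\in V_{13}$ and $D_j\in V_{24}$. Viewed as a map $V_{12}\to V_{34}$, the same tensor is

$$Z\mapsto\sum_{i=1}^p\langle A_i,Z\rangle B_i+\sum_{j=1}^qC_j^{\mathrm T}ZD_j,\qquad \langle A,Z\rangle:=\mathrm{tr}[A^{\mathrm T}Z]. \tag{5}$$

By (3), it suffices to consider $0\le p\le\min\{rm,ns\}$ and $0\le q\le\min\{rn,ms\}$. We call such integer pairs *admissible*.

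**Lemma 1:** Let $(p,q)$ be admissible. The operators of type $(p,q)$ form a set of measure zero unless

$$p(rm+ns-p)+q(rn+ms-q)\ge mnrs. \tag{6}$$

*Proof* The first sum in (4) is an $rm\times ns$ matrix of rank at most $p$. The second is an $rn\times ms$ matrix of rank at most $q$. The two terms on the left of (6) are the dimensions of these two varieties, and the set of sums has dimension at most their total. □

We shall show that (6) is nearly sufficient for universality.

**Lemma 2:** Suppose that the sum (4) is zero, and that the spans $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ of its four lists of coefficients satisfy

$$\mathcal A\otimes V_{34}+V_{12}\otimes\mathcal B+\mathcal C\otimes V_{24}+V_{13}\otimes\mathcal D=V_{1234}. \tag{7}$$

Then $(p,q)$ is universal.

*Proof* The right-hand side of (4) is a homogeneous quadratic function of the coefficients. At the given point its value is zero, and the image of its derivative is the left-hand side of (7). By the implicit function theorem, its range contains a neighborhood of zero. By homogeneity, its range is all of $V_{1234}$. □

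To obtain (7), we split the rows of the equation into two subsystems. Write $V_1=V_1'\oplus V_1''$, with the first $a$ and the last $a'=r-a$ coordinates. We look for subspaces

$$\mathcal A\subset V_1'\otimes V_2,\quad \mathcal C\subset V_1''\otimes V_3,\quad \mathcal B_1,\mathcal B_2\subset V_{34},\quad\mathcal D_1,\mathcal D_2\subset V_{24}$$

such that

$$\mathcal A\otimes V_{34}+V_1'\otimes V_2\otimes\mathcal B_1+V_1'\otimes V_3\otimes\mathcal D_1=V_1'\otimes V_{234}, \tag{8}$$

$$\mathcal C\otimes V_{24}+V_1''\otimes V_2\otimes\mathcal B_2+V_1''\otimes V_3\otimes\mathcal D_2=V_1''\otimes V_{234}. \tag{9}$$

These are the same problem with $V_2$ and $V_3$ exchanged: $(\mathcal A,\mathcal B_1,\mathcal D_1)$ corresponds to $(\mathcal C,\mathcal D_2,\mathcal B_2)$.

The following quantity measures the cost of cancellation. For matrix spaces $\mathcal A$ and $\mathcal B$, let $\kappa(\mathcal A,\mathcal B)$ be the least $\mathrm{kr}[G]$ over maps $G$ that vanish on $\mathcal A^\perp$ and restrict to a full-rank map $\mathcal A\to\mathcal B$.

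**Lemma 3:** Suppose that (8) and (9) hold, that $\mathcal A,\mathcal B_1,\mathcal B_2$ have dimension at most $p$, and that $\mathcal C,\mathcal D_1,\mathcal D_2$ have dimension at most $q$. Then the pair

$$\big(p+\kappa(\mathcal C,\mathcal D_1)+\kappa(\mathcal C,\mathcal D_2),\ \ q+\kappa(\mathcal A,\mathcal B_1)+\kappa(\mathcal A,\mathcal B_2)\big)$$

is universal.

*Proof* Let $A_1,\dots,A_p$ be an orthonormal basis of $\mathcal A$ followed by zeros. For $k=1,2$, let $G_k$ attain $\kappa(\mathcal A,\mathcal B_k)$, and put $B_i^{(k)}=G_k(A_i)$ for $i\le\dim\mathcal A$. Since $G_k$ has full rank from $\mathcal A$ to $\mathcal B_k$, the remaining $B_i^{(k)}$ can be chosen so that the whole list spans $\mathcal B_k$. Then

$$G_k(Z)=\sum_{i=1}^p\langle A_i,Z\rangle B_i^{(k)}\quad\text{for all }Z.$$

Define $C_j$ and $D_j^{(k)}$ in the same way, and set

$$B_i(t)=(1-t)B_i^{(1)}+tB_i^{(2)},\qquad D_j(t)=(1-t)D_j^{(1)}+tD_j^{(2)}.$$

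Substitute the spans of these two lists into both (8) and (9). Each condition says that a matrix polynomial in $t$ is surjective. The first holds at $t=0$ and the second at $t=1$, so both hold for all but finitely many $t$. Fix such a $t$. Then (7) holds.

Read as in (5), the tensor $\sum_iA_i\otimes B_i(t)$ is the map $(1-t)G_1+tG_2$. It is therefore a sum of $\kappa(\mathcal A,\mathcal B_1)+\kappa(\mathcal A,\mathcal B_2)$ transposed terms. Symmetrically, $\sum_jC_j\otimes D_j(t)$ is a sum of $\kappa(\mathcal C,\mathcal D_1)+\kappa(\mathcal C,\mathcal D_2)$ plain terms. Append the negatives of all these terms. The total becomes zero and the four spans can only grow, so Lemma 2 applies. □

The next lemma bounds $\kappa$ for blocks. Gesmundo, Lysikov and Steffan proved the case $eg=uf$, among others, and the lemma includes their Conjecture 1.4 [14]. Our proof is a dimension count in the manner of Schofield [15].

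**Lemma 4:** Let $e,u\ge1$ and $w\ge e/u+u/e$. For generic $P_i\in\mathbb R^{u\times e}$ and $Q_i\in\mathbb R^{f\times g}$, the map

$$G:\mathbb R^{e\times g}\to\mathbb R^{u\times f},\qquad G(Z)=\sum_{i=1}^wP_iZQ_i^{\mathrm T},$$

has full rank.

*Proof* We must show that some maximal minor is a nonzero polynomial, so we may work over $\mathbb C$. We may assume $f,g\ge1$ and, after passing to the dual map if necessary, $eg\le uf$. With $\lambda=u/e$, we then have $u\ge\lambda e$, $f\ge g/\lambda$ and $w\ge\lambda+1/\lambda$.

We first show that generic $P=(P_i)$ and $Q=(Q_i)$ satisfy

$$\dim\sum_iP_iS\ge\lambda\dim S,\qquad \dim\sum_iQ_iR\ge\lambda^{-1}\dim R \tag{10}$$

for all subspaces $S\subset\mathbb C^e$ and $R\subset\mathbb C^g$. Fix integers $1\le t\le e$ and $0\le k<\lambda t$. The triples $(S,S',P)$ with $\dim S=t$, $\dim S'=k$ and $P_iS\subset S'$ for all $i$ form a variety of dimension

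$$wue+t(e-t)+k(u-k)-wt(u-k).$$

Since $u-k>\lambda(e-t)\ge0$, we have

$$t(e-t)+k(u-k)<(\lambda^{-1}+\lambda)\,t(u-k)\le wt(u-k).$$

The dimension is thus less than $wue$, and a generic $P$ occurs in no such triple. The same argument with $1/\lambda$ applies to $Q$. Hence (10) holds on a nonempty Zariski open set $\Omega$ of pairs $(P,Q)$.

Now fix $Z$ of rank $t\ge1$, with column space $S$ and row space $R$. The derivative of $(P,Q)\mapsto G(Z)$ has image

$$\Big(\sum_iP_iS\Big)\otimes\mathbb C^f+\mathbb C^u\otimes\Big(\sum_iQ_iR\Big).$$

On $\Omega$, this space has dimension at least

$$uf-(u-\lambda t)(f-t/\lambda)=t(u/\lambda+\lambda f-t)\ge t(e+g-t).$$

So the solutions of $G(Z)=0$ have codimension at least $t(e+g-t)$ in $\Omega$. Up to scaling, the matrices $Z$ of rank $t$ form a variety of dimension $t(e+g-t)-1$. Therefore a generic $G$ annihilates none of them, for any $t\ge1$. □

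**Theorem 1:** Let $\nu=\max\{m,n,r,s\}$. If an admissible pair $(p,q)$ satisfies (6), then $(p+3\nu,\,q+4\nu)$ is universal.

*Proof* If $p=ns$ or $q=ms$, then $(p,q)$ is itself universal by (3). Otherwise define

$$\Delta:=mns-pm-qn,\qquad \beta:=\frac{\max\{\Delta,0\}}{ns-p},\qquad\beta':=\frac{\max\{\Delta,0\}}{ms-q}.$$

From $\Delta=m(ns-p)-qn=n(ms-q)-pm$, we get $0\le\beta\le m$, $0\le\beta'\le n$ and

$$(m-\beta)(s-p/n)\le q,\qquad(n-\beta')(s-q/m)\le p. \tag{11}$$

If $\Delta>0$, then (6) is equivalent to $p/\beta+q/\beta'\ge r$, and we take $a=\min\{r,\lfloor p/\beta\rfloor\}$. If $\Delta\le0$, we take $a=r$. In both cases,

$$a\beta\le p,\qquad a'\beta'\le q+\beta'\le q+n. \tag{12}$$

Put $b=\lceil\beta\rceil$ and $c=\lceil p/n\rceil$, and choose three blocks:

- $\mathcal A$ uses the first $a$ rows and the first $b$ columns;
- $\mathcal B_1$ uses all $n$ rows and the first $c$ columns;
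- $\mathcal D_1$ uses the last $m-b$ rows and the last $s-c$ columns.

Consider a unit tensor with indices $(i,j,k,l)$, $i\le a$. It lies in the first summand of (8) if $j\le b$, in the second if $l\le c$, and in the third otherwise. So (8) holds. The symmetric choice, using $a'$, $\lceil\beta'\rceil$ and $\lceil q/m\rceil$, gives (9).

By (11) and (12), the spaces $\mathcal A,\mathcal B_1,\mathcal B_2$ have dimension at most $p+\nu$, and $\mathcal C,\mathcal D_1,\mathcal D_2$ have dimension at most $q+2\nu$.

Finally, $\kappa\le\nu$ for any two blocks of heights $e,u\le\nu$. This follows from (3) if $\min\{e,u\}\le1$. Otherwise $e/u+u/e\le\nu/2+1\le\nu$, and it follows from Lemma 4. Lemma 3 completes the proof. □

**Corollary 1:** Consider operators from $\mathbb R^{m\times n}$ to itself, where $m\ge n$. If $m\ge(1+\sqrt2)n$, then $\ell=n^2$. Otherwise,

$$\ell_*\le\ell\le\ell_*+7m+2,\qquad \ell_*:=n^2-\frac{\sqrt2-1}{2}\big[(1+\sqrt2)n-m\big]^2 .$$

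In both cases the lower bound holds for the length of almost every operator.

*Proof* By (3), $\ell\le n^2$, and every pair with $p+q\le n^2$ is admissible. With $\rho=(m^2+n^2)/2$, condition (6) describes the disc

$$(\rho-p)^2+(mn-q)^2\le\rho^2 .$$

The point $(n^2,0)$ is on its boundary, so the disc lies in the half-plane $(m^2-n^2)(p-n^2)+2mnq\ge0$. If $m\ge(1+\sqrt2)n$, then $m^2-n^2\ge2mn$, and $q\ge0$ forces $p+q\ge n^2$. Lemma 1 gives the first claim.

Otherwise, the minimum of $p+q$ on the disc is attained at $p_*=\rho-\rho/\sqrt2$ and $q_*=mn-\rho/\sqrt2>0$, and it equals $\ell_*<n^2$. Lemma 1 gives the lower bound. The pair $(\lceil p_*\rceil,\lceil q_*\rceil)$ is admissible, and it lies in the disc because rounding up moves each coordinate toward the center. Theorem 1 gives the upper bound. □

## III. The square equation

In this section, $m=n=r=s$. Theorem 1 loses $O(n)$ terms because it rounds to whole columns. We avoid this loss by replacing a fractional number of columns with a suitable subspace of three columns.

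**Lemma 5:** Let $E,Y,W$ have dimensions $e\ge1$, $3$ and $f$. Let $1\le\lambda<2$, with $\lambda e$ an integer. Then there are subspaces $\mathcal U\subset E\otimes Y$ and $\mathcal N\subset Y\otimes W$ such that

$$\dim\mathcal U\le\lambda e,\quad \dim\mathcal N=\lceil(3-\lambda)f\rceil,\quad \mathcal U\otimes W+E\otimes\mathcal N=E\otimes Y\otimes W.$$

*Proof* Put $g=\lfloor\lambda f\rfloor$, and let $y_1,y_2,y_3$ be a basis of $Y$. Since $\lambda+1/\lambda\le3$ and $\lambda ef\ge eg$, Lemma 4 gives maps $P_i:\mathbb R^{\lambda e}\to E$ and $Q_i:W\to\mathbb R^g$ for which $\sum_{i=1}^3P_i\otimes Q_i$ is surjective. Define

$$\mathcal U:=\Big\{\sum_iP_iz\otimes y_i:\ z\in\mathbb R^{\lambda e}\Big\},\qquad Q(y_i\otimes v):=Q_iv,\qquad\mathcal N:=\ker Q.$$

The map $I\otimes Q$ sends $\mathcal U\otimes W$ onto $E\otimes\mathbb R^g$, and its kernel is $E\otimes\mathcal N$. This proves the last identity. It also shows that $Q$ is surjective, so $\dim\mathcal N=3f-g$. □

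We use this lemma to solve (8). Let $a$ and $p$ be positive integers such that $\beta:=p/a$ and $\gamma:=p/n$ lie in $[1,n-1)$. Define

$$b:=\lfloor\beta\rfloor-1,\quad c:=\lfloor\gamma\rfloor-1,\quad\bar b:=n-b-3,\quad\bar c:=n-c-3. \tag{13}$$

Split $V_2=Y_1\oplus Y_2\oplus Y_3$ and $V_4=W_1\oplus W_2\oplus W_3$ into coordinate subspaces of dimensions $b,3,\bar b$ and $c,3,\bar c$, respectively.

**Lemma 6:** Condition (8) has a solution of the form

$$\mathcal A=(V_1'\otimes Y_1)\oplus\mathcal A^v,\quad \mathcal B_1=(V_3\otimes W_1)\oplus\mathcal B^v,\quad \mathcal D_1=(Y_3\otimes W_3)\oplus\mathcal D^v\oplus\mathcal D^h,$$

where

$$\begin{aligned}
\mathcal A^v&\subset V_1'\otimes Y_2,&\dim\mathcal A^v&\le2a,\\
\mathcal B^v&\subset V_3\otimes W_2,&\dim\mathcal B^v&\le2n,\\
\mathcal D^v&\subset Y_3\otimes W_2,&\dim\mathcal D^v&\le2\bar b,\\
\mathcal D^h&\subset Y_2\otimes V_4,&\dim\mathcal D^h&\le2\bar c+9.
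\end{aligned}$$

Moreover, $\dim\mathcal A\le p$, $\dim\mathcal B_1\le p$ and $\dim\mathcal D_1<(n-\beta)(n-\gamma)+10$.

*Proof* Apply Lemma 5 to $(V_1',Y_2,W_3)$ with $\lambda=\beta-b$, and call the resulting spaces $\mathcal A^v$ and $\mathcal N$. Apply it to $(V_3,W_2,Y_3)$ with $\lambda'=\gamma-c$, and call the resulting spaces $\mathcal B^v$ and $\mathcal D^v$. Put $\mathcal D^h=\mathcal N\oplus(Y_2\otimes W_2)$.

Each space $V_1'\otimes Y_i\otimes V_3\otimes W_j$ lies in the left-hand side of (8):

- for $i=1$, use $\mathcal A$, and for $j=1$, use $\mathcal B_1$;
- for $(i,j)=(2,2)$ or $(3,3)$, use $\mathcal D_1$;
- for $(2,3)$, use $\mathcal A^v$ and $\mathcal N$;
- for $(3,2)$, use $\mathcal B^v$ and $\mathcal D^v$.

The bounds on the four small spaces follow from $\lambda,\lambda'\in[1,2)$. Also $\dim\mathcal A\le a(b+\lambda)=p$ and $\dim\mathcal B_1\le n(c+\lambda')=p$. Finally,

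$$\begin{aligned}\dim\mathcal D_1&<\bar b\bar c+(3-\lambda)\bar c+(3-\lambda')\bar b+11\\&=(n-\beta)(n-\gamma)-(3-\lambda)(3-\lambda')+11,\end{aligned}$$

and $(3-\lambda)(3-\lambda')>1$. □

These spaces are no longer blocks, but their cancellation cost is still bounded.

**Lemma 7:** Let $\mathcal A=\mathcal A^0\oplus\mathcal A^v$ and $\mathcal B=\mathcal B^0\oplus\mathcal B^v\oplus\mathcal B^h$, where the summands in each sum have disjoint supports. Let $\mathcal A^0$ be an $a\times b$ block and $\mathcal B^0$ a block of height $h\ge1$. Let $\mathcal A^v$ and $\mathcal B^v$ each be supported on three columns, and $\mathcal B^h$ on three rows. Suppose that $\dim\mathcal A^v\le2a$, $\dim\mathcal B^v\le2h$ and, for an integer $k\ge0$,

$$\dim\mathcal B^h\le kb,\qquad 2h/5\le a-k,\qquad a\le5h/2. \tag{14}$$

Then $\kappa(\mathcal A,\mathcal B)\le3k+83$.

*Proof* We define maps on mutually orthogonal subspaces of $\mathcal A$, extend each by zero on the orthogonal complement, and add them. The *cost* of a map is its Kronecker rank.

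*Step 1.* Take the first $\dim\mathcal B^h$ entries of $\mathcal A^0$, row by row, and map their span isomorphically onto $\mathcal B^h$. These entries occupy at most $k$ rows, so the cost is at most $3k$. The rest of $\mathcal A^0$ consists of at most two blocks side by side, with heights in $[2h/5,5h/2]$.

*Step 2.* Treat these blocks in turn. Suppose that the current block has height $e$, and that $t$ columns of $\mathcal B^0$ are still unassigned. Take the largest number $j$ of columns of the current block such that $ej\le ht$. Assign to them $\lceil ej/h\rceil$ new columns of $\mathcal B^0$.

We have $e/h+h/e\le3$. If $j>0$, Lemma 4 shows that a generic three-term map between these two groups of columns is injective. It also shows that the map becomes surjective when the last assigned column is deleted. Hence, within the assigned columns, the image has a complement that lies in the last column and has dimension less than $h$. This step costs at most $6$.

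*Step 3.* The unused part $\mathcal A'$ of $\mathcal A$ consists of $\mathcal A^v$ and $\sigma$ columns, say, each of height at least $2h/5$. The map built so far is injective on the used part. Its image has a complement $\mathcal B'$ in $\mathcal B$ consisting of $\mathcal B^v$, subspaces of at most two assigned columns, and the unassigned columns. It remains to add a full-rank map $\mathcal A'\to\mathcal B'$.

Suppose that $\sigma=0$. Then $\mathcal A'$ lies in three columns and has dimension at most $2a\le5h$. If at least five columns are unassigned, inject $\mathcal A'$ into five of them. Otherwise $\mathcal B'$ lies in at most nine columns, and we take any full-rank map. The cost is at most $27$.

Suppose that $\sigma>0$, and let $e$ be the height of the first block that was not used up. At its turn, the maximality of $j$ gave $ht-ej<e\le5h/2$. So at most two columns remain unassigned, and $\mathcal B'$ lies in at most seven columns. An earlier block leaves a complement of dimension less than $h$, so

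$$\dim\mathcal B'<e+h+\dim\mathcal B^v\le e+3h.$$

If $\sigma\ge9$, choose nine unused columns, one of them of height $e$. They span a space of dimension at least $e+16h/5$, which we map onto $\mathcal B'$. If $\sigma\le8$, then $\mathcal A'$ lies in at most eleven columns, and we take any full-rank map. The cost is at most $77$.

The total cost is at most $3k+6+77$. □

**Theorem 2:** For every $n\ge1$, there is a pair $(p,q)$ with

$$p+q\le(2-\sqrt2)n^2+400$$

such that every linear operator on $\mathbb R^{n\times n}$ has type $(p,q)$. Almost every such operator has length at least $(2-\sqrt2)n^2$.

*Proof* The lower bound is Corollary 1 with $m=n$. For $n\le31$, the pair $(n^2,0)$ suffices, because $(\sqrt2-1)31^2<400$.

Let $n\ge32$. Take $a=\lceil n/2\rceil$, $a'=\lfloor n/2\rfloor$ and $d=(a-a')/n$, and define

$$x:=1-\tfrac12\sqrt{2-d^2}+\tfrac d2,\qquad y:=x-d,\qquad p_0:=\lceil xn^2\rceil,\qquad q_0:=\lceil yn^2\rceil .$$

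Since $x+y\le2-\sqrt2+d^2/2$ and $0\le d\le1/n$,

$$p_0+q_0\le(2-\sqrt2)n^2+3. \tag{15}$$

We have $(1-x)^2+(1-y)^2=1$ and $a/n=(1+x-y)/2$. Therefore

$$\frac an(1-x-y)=\frac{(1-y)^2-x^2}{2}=x(1-x),$$

or equivalently $(1-xn/a)(1-x)=y$. The same identity holds with $(x,a)$ and $(y,a')$ exchanged.

Because $n\ge32$, both $x$ and $y$ lie in $[0.277,0.309]$. Hence $p_0,q_0\in[0.27n^2,0.31n^2]$, while $a,a'\in[0.48n,0.52n]$. It follows that $p_0/a$ and $q_0/a'$ lie in $[0.51n,0.65n]$. All factors below are therefore positive, and rounding up gives

$$(n-p_0/a)(n-p_0/n)\le q_0,\qquad(n-q_0/a')(n-q_0/n)\le p_0. \tag{16}$$

Apply Lemma 6 with $(a,p_0)$ to solve (8), and its symmetric version with $(a',q_0)$ to solve (9). By (16), the spaces $\mathcal A,\mathcal B_1,\mathcal B_2$ have dimension at most $p_0+9$, and $\mathcal C,\mathcal D_1,\mathcal D_2$ have dimension at most $q_0+9$. In both applications, the integers (13) satisfy

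$$b\ge0.51n-2,\qquad0.35n-2\le\bar b\le0.49n,\qquad\bar c\le0.73n-1.$$

Lemma 7 with $h=n$ and $k=0$ gives $\kappa(\mathcal A,\mathcal B_1),\ \kappa(\mathcal C,\mathcal D_2)\le83$.

For the pairs $(\mathcal A,\mathcal B_2)$ and $(\mathcal C,\mathcal D_1)$, use $k=4$. Here $h=\bar b$, and the part supported on three rows has dimension at most $2\bar c+9$, where $\bar b,\bar c$ belong to the second space of the pair. The three conditions (14) follow from

$$1.46n+7\le2.04n-8,\qquad0.196n\le0.48n-4,\qquad0.52n\le0.875n-5,$$

which hold for $n\ge32$. Thus $\kappa(\mathcal A,\mathcal B_2),\ \kappa(\mathcal C,\mathcal D_1)\le95$.

Since $9+83+95=187$, Lemma 3 shows that $(p_0+187,\,q_0+187)$ is universal. Together with (15), this proves Theorem 2. □

## IV. Examples

The two examples below show that the saving already appears at small sizes.

**Example 1** Let $m=n=r=s=2$. Theorem 2 gives $\ell\ge3$, and we show that $\ell=3$.

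Let $G$ be the map (5) associated with $\mathcal L$. If $G$ is singular, three plain terms suffice, so assume that it is invertible. We use the classical theorem of Frobenius: an invertible linear map on $\mathbb R^{2\times2}$ that multiplies the determinant by a constant has the form $Z\mapsto PZQ$ or $Z\mapsto PZ^{\mathrm T}Q$.

If $G$ is such a map, it agrees with $Z\mapsto PZQ$ on symmetric matrices. The difference has rank at most one, so $\mathcal L$ has type $(1,1)$.

Otherwise, choose $\lambda>0$ so large that $\varphi(Z)=\det G(Z)-\lambda\det Z$ has signature $(2,2)$. The form $\det$ is not a multiple of $\varphi$, so it does not vanish on the whole zero cone of $\varphi$. That cone is a union of planes. Hence there is a plane $\Pi$ on which $\varphi$ vanishes identically and $\det$ does not.

By Witt's extension theorem, the restriction of $G/\sqrt\lambda$ to $\Pi$ extends to an isometry $H$ of the quadratic form $\det$. The orthogonal space of $\Pi$ for this form is not totally isotropic, so some reflection fixes $\Pi$ pointwise. Composing with it if necessary, we may assume that $H$ has determinant $1$ as a linear map. This excludes the transposed form, so $H(Z)=PZQ$. Now $G-\sqrt\lambda H$ has rank at most two, and $\mathcal L$ has type $(2,1)$.

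**Example 2** Let $n=20$, the size used in Example 2 of [1]. Use the blocks from the proof of Theorem 1 with $a=a'=10$, $b=12$ and $c=6$ in both subsystems. Their sizes are $10\times12$, $20\times6$ and $8\times14$, so all dimensions are at most $120$. Lemma 4 gives $\kappa\le3$ for each of the four pairs, and Lemma 3 shows that $(126,126)$ is universal.

For $n=100$, the choice $a=a'=50$, $b=59$, $c=29$ shows in the same way that $(2956,2956)$ is universal. Table I collects these bounds.

TABLE I. WORST-CASE NUMBER OF TERMS FOR $n\times n$ EQUATIONS

| $n$ | Plain terms only | Lower bound for $\ell$ | Upper bound for $\ell$ |
|---|---|---|---|
| 2 | 4 | 3 | 3 |
| 20 | 400 | 235 | 252 |
| 100 | 10000 | 5858 | 5912 |

## V. Conclusions

Transposed terms reduce the worst-case length of a real $n\times n$ linear matrix equation from $n^2$ to $(2-\sqrt2)n^2+O(1)$. The longest equation needs at most $400$ more terms than almost every equation does. For arbitrary sizes, the parameter count describes the universal pairs $(p,q)$ up to a linear error.

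The proofs do not give explicit bounds on the coefficient norms, which enter the convergence factor of [1], so we make no claim about running time. It remains open whether $\ell$ always equals the least $p+q$ over admissible pairs satisfying (6).
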